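# Identifying Flagged and Guarded Linear Systems by Rounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Berger, Narasimhamurthy and Sankaranarayanan that flagged and guarded linear systems can be identified, up to a prescribed tolerance gap, in time linear in the number of data points. The original proof searches a tree of flag assignments and bounds its depth with volume inequalities from convex geometry. Our proof rounds the unknown model toward zero and counts the possible results. It uses only the triangle inequality and a binomial coefficient. For $k$ flags, $n$ inputs and $m$ outputs, it also lowers the factor $k^3m^2n^2$ in the exponent of the running time to $kmn$, and it removes the loss in the norm bound from the infeasibility guarantee.

## 1 INTRODUCTION

A *flagged linear system* maps an input $\vec x\in\mathbb R^n$ to the output $(A_0+\sum_{i=1}^k q_iA_i)\vec x\in\mathbb R^m$, where the flags $q_i\in\{-1,1\}$ are unobserved. In a *guarded linear system*, each flag is the sign of a linear function of $\vec x$. Berger, Narasimhamurthy and Sankaranarayanan [1] introduced these models and showed that fitting them to data is NP-hard. Their main theorem says that, if an additive gap $\epsilon_{\rm gap}$ is allowed in the relative error, then $N$ data points can be fitted in time linear in $N$ and polynomial in $1/\epsilon_{\rm gap}$, for fixed $k,m,n$.

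We prove this theorem by giving a list of models that does not depend on the data and always contains a nearly optimal one.

*Example 1.1 (One Flag in One Dimension).* Suppose that a model $y=(a_0+qa_1)x$ with $|a_0|,|a_1|\le1$ fits the data. Truncate $a_0$ and $a_1$ to one decimal place, and keep the flag of every data point. Each prediction moves by at most $0.2|x|$. For the gap $0.2$, it is therefore enough to test $21^2$ models, however large $N$ is.

The general proof is the same. It gives the following results.

- The theorem for flagged regression (Sec. 3.2). If the matrix norms are bounded by $\gamma$, our answer INFEASIBLE excludes all models within that bound. The guarantee of [1, Theorem 3.10] covers norms up to $\gamma-\epsilon_{\rm gap}/(k+1)$.
- The theorem for guarded regression, under the same margin condition as in [1] (Sec. 3.3).
- A model within $\epsilon_{\rm gap}$ of the optimal error, without bisection (Sec. 3.4).

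Table 1 compares the bounds. Ours also implies the refinement of $m^2$ to $m$ that is announced after Eq. (3) of [1].

**Table 1: Worst-case bounds.** Here $\lambda=\log(2+(k+1)\gamma/\epsilon_{\rm gap})$ and $\mu=\log(2+1/\delta)$, where $\delta$ is the margin of the guards. As usual, the logarithms in the asymptotic bounds of [1] are read as being at least 1.

| | Berger et al. [1] | This paper |
|---|---|---|
| Flagged, candidates tested | $2^{O(k^2mn\lambda)}$ (using centers of gravity) | $2^{O(kmn\lambda)}$ |
| Flagged, time | $2^{O(k^3m^2n^2\lambda)}N$ | $2^{O(kmn\lambda)}N$ |
| Guarded, time | $2^{O(k^3mn^2\lambda+k^2n^2\mu)}N$ | $2^{O(kmn\lambda+kn\mu)}N$ |

We obtain these guarantees with a different algorithm. The intermediate estimates on the search tree [1, Theorems 3.11 and 3.12] are therefore neither needed nor reproved. Our comparison concerns the worst case only: the tree search adapts to the data and can be much faster in practice.

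### 1.1 Related Work

The only earlier proof we know is that of [1], which builds on the cutting-plane method of Berger et al. [2] for switched linear systems. It attaches a polytope of models to each partial assignment of flags, computes a center of that polytope, and branches on a data point that the center fails to fit. Its analysis needs an invariant showing that the search is exhaustive, a lower bound on the volume of the polytopes, a theorem on the volume removed by a central cut, and an algorithm for computing centers.

We keep one idea from that proof: a small change in the matrices causes a small change in the relative error [1, Proposition 3.3]. There it gives the lower bound on volume. Here it is proved again in one line, Eq. (2), and is combined with a count.

Searching a grid is a classical technique in Lipschitz optimization [6, Sec. 1.1], and we claim no novelty for it. Bienstock, Muñoz and Pokutta [3] use discretization to express approximate empirical risk minimization as a linear program of size linear in the sample. Grids and nets appear in mixed linear regression [7, 8] and in learning halfspaces with a margin [4]. For switching regression, Lauer [5] runs branch-and-bound over the model parameters and chooses the mode of each data point separately, as we do for the flags. Our contribution is the observation that a grid alone proves the theorem of [1], with better bounds.

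## 2 PROBLEM STATEMENT

*Notation.* We write $[N]=\{1,\dots,N\}$ and $\|\vec x\|=\max_j|x_j|$. For a matrix, $\|A\|$ is the largest sum of absolute values in a row, so that $\|A\vec x\|\le\|A\|\|\vec x\|$. In particular, $\|\vec c^{\,\top}\|=\sum_j|c_j|$. We set $\operatorname{sign}(0)=1$. Running time counts arithmetic operations and comparisons.

Let $k,m,n,N\ge1$. The data are pairs $(\vec x(t),\vec y(t))\in\mathbb R^n\times\mathbb R^m$ for $t\in[N]$. A norm bound $\gamma>0$ and an absolute tolerance $\tau\ge0$ are also given.

### 2.1 Flagged Regression Problem

*Definition 2.1 (Flagged Model).* A *flagged model* is a tuple $A=(A_0,\dots,A_k)$ of $m\times n$ matrices with $\|A_i\|\le\gamma$ for all $i$. For $\vec q\in\{-1,1\}^k$, put $A(\vec q)=A_0+\sum_{i=1}^kq_iA_i$. The model *$\epsilon$-fits* the data if every $t\in[N]$ has flags $\vec q(t)\in\{-1,1\}^k$ such that

$$\|\vec y(t)-A(\vec q(t))\,\vec x(t)\|\le\epsilon\|\vec x(t)\|+\tau. \tag{1}$$

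### 2.2 Guarded Regression Problem

*Definition 2.2 (Guarded Model).* A *guarded model* is a flagged model together with nonzero guards $\vec c_1,\dots,\vec c_k\in\mathbb R^n$. It *$\epsilon$-fits* the data if (1) holds for every $t$ with $q_i(t)=\operatorname{sign}(\vec c_i^{\,\top}\vec x(t))$. It has *margin* $\delta\in(0,1]$ if

$$|\vec c_i^{\,\top}\vec x(t)|\ge\delta\,\|\vec c_i^{\,\top}\|\,\|\vec x(t)\|\qquad\text{for all } i\in[k],\ t\in[N].$$

### 2.3 Relaxed Problem Formulation

*Definition 2.3 (Gap Problems).* Let $0\le\epsilon_1<\epsilon_2$ and $\epsilon_{\rm gap}=\epsilon_2-\epsilon_1$. An algorithm for the *gap problem* must return either a model that $\epsilon_2$-fits the data or the answer INFEASIBLE.

1. In flagged regression, INFEASIBLE is allowed only if no flagged model $\epsilon_1$-fits the data.
2. In guarded regression, $\delta$ is a further input, and INFEASIBLE is allowed only if no guarded model with margin $\delta$ $\epsilon_1$-fits the data.

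Throughout, $R=(k+1)\gamma/\epsilon_{\rm gap}$.

## 3 ALGORITHM

For $r,\eta>0$, let $G_p(r,\eta)$ be the set of $p\times n$ matrices of norm at most $r$ whose entries are integer multiples of $\eta/n$. The algorithm tests every flagged model whose matrices lie in

$$G=G_m\!\left(\gamma,\frac{\epsilon_{\rm gap}}{k+1}\right).$$

> **Algorithm 1: Flagged Regression by Grid Search.**
>
> 1. For each $A\in G^{k+1}$: if every $t\in[N]$ has some $\vec q(t)\in\{-1,1\}^k$ satisfying (1) with $\epsilon=\epsilon_2$, return $A$.
> 2. Return INFEASIBLE.

### 3.1 Grid Structure

**Lemma 3.1.**

(a) *For every $p\times n$ matrix $M$ with $\|M\|\le r$, there is $M'\in G_p(r,\eta)$ with $\|M-M'\|<\eta$.*

(b) *The set $G_p(r,\eta)$ has at most $(2e(1+r/\eta))^{pn}$ elements. It can be listed with $O(pn)$ operations per element.*

*Proof.* (a) Round each entry toward zero to a multiple of $\eta/n$. No absolute value increases, so the norm is still at most $r$. Each of the $n$ entries of a row moves by less than $\eta/n$.

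(b) The possible rows are $(\eta/n)\vec v^{\,\top}$, where $\vec v\in\mathbb Z^n$ and $\sum_j|v_j|\le L:=\lfloor nr/\eta\rfloor$. There are $\binom{L+n}{n}$ choices for the absolute values and at most $2^n$ for the signs. Since $n!\ge(n/e)^n$, the number of possible rows is at most

$$2^n\binom{L+n}{n}\le\frac{(2(L+n))^n}{n!}\le\bigl(2e(1+r/\eta)\bigr)^n.$$

Raising this to the power $p$ gives the count. To list the matrices, use one nested loop per entry, trying the multiples $0,\pm1,\pm2,\dots$ of $\eta/n$ while the absolute row sum stays at most $r$. Every partial choice can be completed with zeros, so the work per matrix is $O(pn)$. □

### 3.2 Analysis of the Algorithm

#### 3.2.1 Soundness

**Theorem 3.2.** *Algorithm 1 solves the gap problem for flagged regression.*

*Proof.* A returned model satisfies the norm bound and has passed the test, so it $\epsilon_2$-fits the data.

Now suppose that some model $A$ $\epsilon_1$-fits the data, with flags $\vec q(t)$. By Lemma 3.1(a), there is $A'\in G^{k+1}$ with $\|A_i-A_i'\|<\epsilon_{\rm gap}/(k+1)$ for each $i$. With the same flags, for every $t$,

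$$\|\vec y(t)-A'(\vec q(t))\vec x(t)\|\le\epsilon_1\|\vec x(t)\|+\tau+\sum_{i=0}^k\|A_i-A_i'\|\,\|\vec x(t)\|\le\epsilon_2\|\vec x(t)\|+\tau. \tag{2}$$

Thus $A'$ passes the test, and the algorithm does not return INFEASIBLE. □

#### 3.2.2 Termination and Complexity

**Theorem 3.3.** *Algorithm 1 tests at most $(2e(1+R))^{(k+1)mn}$ models, each in time $O(2^kkmnN)$. Its running time is therefore*

$$2^{O(kmn\log(2+R))}\,N.$$

*Proof.* The count is Lemma 3.1(b) with $r/\eta=R$. Once the model is fixed, each data point is checked separately. This takes at most $2^k$ evaluations of (1), each costing $O(kmn)$ operations. □

*Remark 1.* Each evaluation involves only one data point, the input parameters, and integers of absolute value at most $nR$. On rational input, its bit cost is polynomial in the encoding length of these quantities.

### 3.3 Algorithm for Guarded Regression

We now enumerate the guards as well. For every $A\in G^{k+1}$ and all $\vec c_1^{\,\top},\dots,\vec c_k^{\,\top}\in G_1(1,\delta)\setminus\{0\}$, test whether the resulting guarded model $\epsilon_2$-fits the data. Return the first model that does, or INFEASIBLE if there is none.

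**Theorem 3.4.** *This algorithm solves the gap problem for guarded regression in time*

$$2^{O(kmn\log(2+R)+kn\log(2+1/\delta))}\,N.$$

*Proof.* By Lemma 3.1(b), there are at most $(2e(1+R))^{(k+1)mn}(2e(1+1/\delta))^{kn}$ candidates. Each is tested in time $O(kmnN)$, and a returned model fits by construction.

Suppose that a guarded model $(A,\vec c_1,\dots,\vec c_k)$ with margin $\delta$ $\epsilon_1$-fits the data. Scale its guards so that $\|\vec c_i^{\,\top}\|=1$, and use Lemma 3.1(a) to round each to some $\vec d_i^{\,\top}\in G_1(1,\delta)$. Whenever $\vec x(t)\ne0$,

$$|\vec c_i^{\,\top}\vec x(t)-\vec d_i^{\,\top}\vec x(t)|<\delta\|\vec x(t)\|\le|\vec c_i^{\,\top}\vec x(t)|.$$

Hence $\vec d_i^{\,\top}\vec x(t)$ is nonzero and has the sign of $\vec c_i^{\,\top}\vec x(t)$. In particular, $\vec d_i\ne0$ unless all inputs vanish, in which case we take $\vec d_i^{\,\top}=(\delta/n,0,\dots,0)$ instead. At a zero input, every guard gives the flag 1.

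The rounded guards therefore reproduce all the flags. By (2), together with the rounded matrices $A'$ they form a candidate that passes the test. □

*Remark 2.* A variant in [1, Remark 6] drops the margin assumption. In exchange, the returned model, with guards $\vec d_i$, may choose the flag $q_i(t)$ freely in the "gray region" $|\vec d_i^{\,\top}\vec x(t)|<\delta\|\vec d_i^{\,\top}\|\|\vec x(t)\|$. To solve this variant, take the nonzero guards from $G_1(1,\delta/2)$ and try all permitted flags at each data point. Rounding a unit guard $\vec c_i$ now gives $\|\vec d_i^{\,\top}\|>1/2$. If the rounding changes the flag at $\vec x(t)$, then $\vec x(t)\neq0$ and

$$|\vec d_i^{\,\top}\vec x(t)|\le|(\vec c_i-\vec d_i)^\top\vec x(t)|<\tfrac\delta2\|\vec x(t)\|<\delta\|\vec d_i^{\,\top}\|\|\vec x(t)\|.$$

So the original flag is still permitted, and (2) applies. The time bound of Theorem 3.4 is unchanged.

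### 3.4 Approximation of the Optimal Solution

As in [1, Remark 3], assume that $\|\vec y(t)\|\le\tau$ whenever $\vec x(t)=0$, since otherwise no model fits. The least $\epsilon\ge0$ for which a flagged model $A$ $\epsilon$-fits the data is then

$$E(A)=\max\left(\{0\}\cup\left\{\min_{\vec q}\frac{\|\vec y(t)-A(\vec q)\vec x(t)\|-\tau}{\|\vec x(t)\|}\ :\ \vec x(t)\ne0\right\}\right).$$

Let $\epsilon^*$ be the infimum of $E$ over all flagged models.

**Corollary 3.5.** *Given $\epsilon_{\rm gap}>0$, a model $A'$ with $\epsilon^*\le E(A')\le\epsilon^*+\epsilon_{\rm gap}$ can be found within the time bound of Theorem 3.3.*

*Proof.* Evaluating $E$ takes $O(2^kkmnN)$ operations. Let $A'$ minimize $E$ over $G^{k+1}$. For any model $A$, Eq. (2) with $\epsilon_1=E(A)$ shows that some grid model has error at most $E(A)+\epsilon_{\rm gap}$. Take the infimum over $A$. □

This gives the enclosure of $\epsilon^*$ in [1, Theorem C.3], with width $\epsilon_{\rm gap}$. Likewise, the best candidate in Sec. 3.3 has error at most $\epsilon_{\rm gap}$ above that of any guarded model with margin $\delta$.

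## 4 CONCLUSION

A norm bound and a tolerance gap, together with a margin in the guarded case, reduce the regression problem to a finite list of models that is independent of the data. This explains the linear dependence on $N$, and counting the list improves the worst-case bounds of [1]. The practical speed of the counterexample-guided search is not explained by these bounds, and an analysis that depends on the instance would be of interest.
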